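# The Mean-Square Rate of the Relaxed Averaging Block Extended Bregman-Kaczmarz Method for Sparse Least Squares Is Not Computable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed randomized averaging block extended Bregman-Kaczmarz (rRABEBK) method converges linearly in expectation, with a contraction factor bounded in terms of an error-bound constant. For minimum-norm least squares, its exact mean-square factor can be computed from the data. We prove that this fails for sparse least squares. For every block size $\tau\ge 8$, no algorithm approximates the distance of that factor from one within any constant ratio. This holds for the recommended relaxation parameters and for every fixed pair in $(0,3\tau]$, however small, on rational matrices of one fixed size with condition number at most $1.01$. We also show that mean-square convergence, which is guaranteed below twice the recommended relaxation, is undecidable at every fixed multiple $c\in(2,3]$ of it. The results concern exact arithmetic and the mean-square error. The unfavorable behavior arises on events of positive, possibly very small, probability.

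**Keywords.** Extended Kaczmarz method, Bregman-Kaczmarz, Averaging block, Relaxation parameter, Sparse solutions, Undecidability

## 1 Introduction

Consider the sparse least-squares problem
$$
\min_{x\in\mathbb R^n} f(x):=\lambda\|x\|_1+\tfrac12\|x\|_2^2\quad\text{s.t.}\quad Ax=\hat y,\qquad \hat y=\arg\min_{y\in\mathcal R(A)}\tfrac12\|b-y\|_2^2, \tag{1.1}
$$
with $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. Its unique solution is denoted by $\hat x$.

Randomized row-action methods for (1.1) go back to Strohmer and Vershynin [17]. Zouzias and Freris [18] added a column iteration for inconsistent data, and Necoara [11] and Du, Si and Sun [7] averaged the updates over blocks. These works treat $\lambda=0$, where the error evolves linearly and its second moment can be found exactly [1].

For $\lambda>0$, Schöpfer and Lorenz [14] derived linear convergence from an error bound. Schöpfer, Lorenz, Tondji and Winkler [15] carried this over to inconsistent systems and left open whether the explicit error-bound constant is best possible. Dong, Xiao, Yin and Yin [5] combined their scheme with block averaging and two relaxation parameters, obtaining the rRABEBK method. They bound its expected contraction factor, choose the parameters by optimizing that bound, and compare methods through it. Their experiments use blocks of size $20$ and relaxations up to $2.25$ times the recommended value, which is beyond their theory. Later work [6, 9] also obtains rates from error bounds.

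We ask how far this theory can be improved. Can the bound be replaced by one that tracks the true rate? Can the restriction on the relaxation be replaced by an exact convergence criterion? For block sizes $\tau\ge8$, neither is possible by any computable means.

1. On a family of well-conditioned matrices of fixed size, the mean-square contraction gap is either bounded below or $O(\delta^2)$, where $\delta$ is as small as we please. Which case occurs is undecidable (Theorem 4.4).
2. Consequently, every computable rate bound is, on some fast instance of this family, within a constant factor of the bound in [5], and arbitrarily far from the true gap (Corollary 4.5).
3. At any fixed multiple $c\in(2,3]$ of the recommended relaxation, including $2.25$, it is undecidable whether the mean-square error tends to zero or to infinity (Theorem 4.7). Here the last row block is a single row.

The closest earlier results concern other dynamical systems. Stability is undecidable for saturated linear systems [2], and so are threshold problems for matrix products and unobservable Markov decision processes [3, 10]. Predicting online gradient descent on a prescribed data sequence is PSPACE-hard [4]. We borrow the matrix encoding of Post's correspondence problem from [3, 12].

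These reductions do not apply directly here. Each update of rRABEBK uses a symmetric matrix of low rank, and the step may be arbitrarily short. The blocks arrive in an uncontrolled order, the starting point is prescribed, and the column iteration perturbs the right-hand side. Our main tool is an undecidable game of pairwise averages whose outcome does not change when its moves are carried out only partially.

Section 2 collects the tools, and Section 3 reviews the method. Section 4 contains the constructions and main theorems. Section 5 discusses their scope.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\mathbf 1$ for the all-ones vector. The smallest nonzero singular value of $A$ is $\sigma_{\min}(A)$. The soft-shrinkage operator $S_\lambda=\nabla f^*$ acts componentwise by $S_\lambda(a)=\operatorname{sign}(a)\max\{|a|-\lambda,0\}$. For $x=S_\lambda(x^*)$, the Bregman distance is
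$$
D^{x^*}(x,\bar x)=f^*(x^*)-\langle x^*,\bar x\rangle+f(\bar x).
$$
In particular $D^{x^*}(x,0)=\frac12\|x\|^2$. For every $\bar x^*\in\partial f(\bar x)$,
$$
\tfrac12\|x-\bar x\|^2\le D^{x^*}(x,\bar x)\le\langle x^*-\bar x^*,x-\bar x\rangle. \tag{2.1}
$$

**Lemma 2.1** ([14]; [15, Example 3.1]). *There is $\theta>0$ such that $\theta D^{x^*}(x,\hat x)\le\|Ax-\hat y\|^2$ whenever $x^*\in\mathcal R(A^\top)$ and $x=S_\lambda(x^*)$.*

From now on $\theta$ denotes the largest such constant. The next estimate is a version of the one-step inequality in [5, 15].

**Lemma 2.2.** *Let $h>0$, $h\|M\|^2\le\kappa<2$, $r=M(x-\bar x)$ and $x_+^*=x^*-hM^\top(r+\rho)$. Then*
$$
D^{x_+^*}(x_+,\bar x)\le D^{x^*}(x,\bar x)-\frac{h(2-\kappa)}4\|r\|^2+\frac{2h}{2-\kappa}\|\rho\|^2 .
$$

*Proof.* Since $\nabla f^*$ is $1$-Lipschitz, the distance increases by at most
$$
-h\langle r,r+\rho\rangle+\frac{h\kappa}2\|r+\rho\|^2=-\frac{h(2-\kappa)}2\|r\|^2-h(1-\kappa)\langle r,\rho\rangle+\frac{h\kappa}2\|\rho\|^2 .
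$$
Now use $|1-\kappa|\le1$, $|\langle r,\rho\rangle|\le\frac{2-\kappa}4\|r\|^2+\frac1{2-\kappa}\|\rho\|^2$ and $\frac\kappa2\le\frac1{2-\kappa}$. ∎

Our source of undecidability is the modified Post correspondence problem.

**Lemma 2.3** ([16, proof of Theorem 5.15]). *There is a fixed list of pairs $(U_1,V_1),\dots,(U_\nu,V_\nu)$ of words over $\{1,2\}$ for which the following is undecidable. Given an input pair $(U_0,V_0)$, are there $r\ge0$ and $i_1,\dots,i_r\in\{1,\dots,\nu\}$ with*
$$
U_0U_{i_1}\cdots U_{i_r}=V_0V_{i_1}\cdots V_{i_r}\,?
$$

We call such a sequence a *match*. To obtain this form, apply the cited reduction to one universal Turing machine, so that only the first pair depends on the input. Then encode the symbols by binary words of equal length.

## 3 The rRABEBK Method and Its Known Rate

Fix partitions of the rows and columns. They have *block size* $\tau$ if every block has $\tau$ elements, except that the last block of each partition may be shorter, as in [5].

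The method starts from $z_0=b$ and $x_0^*=x_0=0$. At each step it independently draws a column block $\mathcal J$ and a row block $\mathcal I$, with probabilities proportional to their squared Frobenius norms, and sets
$$
\begin{aligned}
z_{k+1}&=z_k-\frac{\alpha^{(z)}}{\|A_{:,\mathcal J}\|_F^2}A_{:,\mathcal J}A_{:,\mathcal J}^\top z_k,\\
x_{k+1}^*&=x_k^*-h_{\mathcal I}A_{\mathcal I,:}^\top\big(A_{\mathcal I,:}x_k-b_{\mathcal I}+z_{k+1,\mathcal I}\big),\qquad h_{\mathcal I}=\frac{\alpha^{(x)}}{\|A_{\mathcal I,:}\|_F^2},\\
x_{k+1}&=S_\lambda(x_{k+1}^*).
\end{aligned}\tag{3.1}
$$
We measure its speed by
$$
\operatorname{gap}=1-\limsup_{k\to\infty}\big(\mathbb E\|x_k-\hat x\|^2\big)^{1/k}.
$$

Let $\beta^{\mathcal I}_{\max}$ and $\beta^{\mathcal J}_{\max}$ be the largest values of $\|M\|^2/\|M\|_F^2$ over the row blocks and the column blocks $M$. Both lie in $[1/\tau,1]$, and $\beta_{\max}$ denotes the larger one. For the recommended parameters $\alpha^{(x)}=1/\beta^{\mathcal I}_{\max}$ and $\alpha^{(z)}=1/\beta^{\mathcal J}_{\max}$, the results of [5, Section 4.2] give
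$$
\operatorname{gap}\ge\operatorname{gap}_0:=\frac1{\|A\|_F^2}\min\left\{\frac{\theta}{2\beta^{\mathcal I}_{\max}},\ \frac{\sigma_{\min}^2(A)}{\beta^{\mathcal J}_{\max}}\right\}. \tag{3.2}
$$

Two routine facts frame our results. The first doubles the range of $\alpha^{(x)}$ treated in [5]. The second is the second-moment argument of [1].

**Proposition 3.1.** *(i) If $0<\alpha^{(x)}<2/\beta^{\mathcal I}_{\max}$ and $0<\alpha^{(z)}<2/\beta^{\mathcal J}_{\max}$, then $\operatorname{gap}>0$.*

*(ii) If $\lambda=0$ and the data and parameters are rational, then the gap is computable and mean-square convergence is decidable.*

*Proof.* (i) Put $\hat z=b-\hat y$ and $D_k=D^{x_k^*}(x_k,\hat x)$. Lemmas 2.1 and 2.2, with $\kappa=\alpha^{(x)}\beta^{\mathcal I}_{\max}$, give
$$
\mathbb ED_{k+1}\le\left(1-\frac{(2-\kappa)\alpha^{(x)}\theta}{4\|A\|_F^2}\right)\mathbb ED_k+\frac{2\alpha^{(x)}}{(2-\kappa)\|A\|_F^2}\,\mathbb E\|z_{k+1}-\hat z\|^2. \tag{3.3}
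$$
The last term decays geometrically for $0<\alpha^{(z)}<2/\beta^{\mathcal J}_{\max}$ by [5, Section 4.2].

(ii) The vector $(x_k-\hat x,z_k-\hat z)$ is multiplied by independent, identically distributed rational matrices. Its second moment therefore obeys a fixed linear recursion. Hence $\mathbb E\|x_k-\hat x\|^2$ has a computable rational generating function, whose poles determine both the gap and convergence. ∎

## 4 The Proposed Constructions

We first encode Lemma 2.3 in a game. We then embed the game in (1.1), once for the rate and once for large relaxation parameters.

### 4.1 An Averaging Game

A state consists of registers $p\in\mathbb R^d$ and a score $s\in\mathbb R$. There are two kinds of operation:

- $\mathsf Z(i)$ sets $p_i$ to zero.
- $\mathsf M(i,j)$ replaces $p_i$ and $p_j$ by their mean.

Each occurrence of an operation has a weight. It adds to the score this weight times the decrease of $p_i$. An *instruction* is a set of at most four weighted operations on disjoint registers, performed together. Instruction $v$ acts on $(p,s)$ by an idempotent linear map $\mathcal P_v$.

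A *play* is any finite sequence of instructions applied to $(\mathbf 1,0)$. It *wins* if its final score is positive.

**Lemma 4.1.** *There are a fixed $d$ and a fixed finite set of instructions with the following properties.*

1. *Only the weights depend on the input $(U_0,V_0)$. They are computable rationals of modulus at most $8d$.*
2. *A winning play exists if and only if the input has a match.*
3. *The only register vector fixed by every instruction is $p=0$.*

*Proof.* **Encoding.** For a word $W=W_1W_2\cdots$ over $\{1,2\}$, put $[W]=\sum_jW_j3^{j-1}$. This map is injective. Define
$$
N_i=\begin{pmatrix}3^{|U_i|}&0&[U_i]\\0&3^{|V_i|}&[V_i]\\0&0&1\end{pmatrix},\qquad M_i=N_i\otimes N_i,\qquad q^0=e_3\otimes e_3 .
$$
Then $N_i$ maps $([U],[V],1)$ to $([U_iU],[V_iV],1)$. Let $\ell$ be the positive multiple of
$$
M_0^\top\big(e_3\otimes e_3-(e_1-e_2)\otimes(e_1-e_2)\big)
$$
with $\|\ell\|_\infty=1$. The number $\langle\ell,M_{i_1}\cdots M_{i_r}q^0\rangle$ is a positive multiple of $1-([U]-[V])^2$, where $U,V$ are the two words in Lemma 2.3. It is therefore positive exactly for a match.

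**Programs.** The *data registers* are a vector $q\in\mathbb R^9$ and sufficiently many scratch registers. We use the following sequences of operations. Weights are zero unless stated otherwise.

The program $\Pi_{\rm in}$ zeroes every data register except the last entry of $q$. This leaves $q=q^0$.

For $1\le i\le\nu$, choose $e$ so that $2^e$ bounds all row and column sums of $M_i$. The program $\Pi_i$ starts with empty scratch registers and proceeds as follows.

- Average each $q_j$ with an empty scratch register and zero $q_j$. By further averaging with empty registers, produce $2^e$ copies of $2^{-e-1}q_j$.
- For $a=1,\dots,9$, form disjoint groups of $2^e$ scratch registers. Group $a$ contains $(M_i)_{aj}$ copies from each $q_j$, and otherwise empty registers.
- Average each group along a binary tree, so that one register holds its mean. Average that register with $q_a$. Finally, zero all scratch registers.

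Thus $\Pi_i$ replaces $q$ by $2^{-2e-2}M_iq$, and at least halves $\|q\|_\infty$.

The program $\Pi_{\rm out}$ averages each $q_j$ with an empty register $q_j'$. It zeroes all $q_j'$ with weight $-1$, and then each $q_j$ with weight $1+\ell_j\in[0,2]$. The score first falls and then rises, with net change $\frac12\langle\ell,q\rangle$. Afterwards all data registers are zero.

**Control graph.** Represent each program by a directed path with one operation per node. A root without predecessors leads through $\Pi_{\rm in}$ to a hub. From the hub, a binary tree branches into $\Pi_1,\dots,\Pi_\nu,\Pi_{\rm out}$. A second binary tree merges their ends and leads back to the hub.

Insert two idle nodes on every edge, and call two nodes *siblings* if they share a predecessor. Each node now has at most one of four features: a data operation, two successors, two predecessors, or a sibling.

Give each node $v$ two further registers $\varphi_v,\psi_v$. If $v$ is not the root, put
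$$
\mathsf{Open}(v)=\mathsf Z(\varphi_v),\qquad \mathsf{Close}(v)=\mathsf M(\psi_v,\varphi_v).
$$
For the root, interchange these definitions. Instruction $v$ consists of:

- $\mathsf{Open}(v)$ with weight $-8d$, called its *test*;
- $\mathsf{Open}(v')$ with weight zero, for each successor $v'$;
- $\mathsf{Close}(v')$ with weight zero, for each predecessor or sibling $v'$;
- the data operation of $v$, if there is one.

These are at most four operations on disjoint registers, so property 1 holds. Every data register and every $\varphi_v$ is zeroed by some instruction, and every $\psi_v$ is averaged with $\varphi_v$ by some instruction. This gives property 3.

**Plays.** The inequalities $0\le\varphi_v\le\psi_v$ hold in every play, so no test raises the score. Call $v$ *open* if its test would cost nothing, and *closed* if its test would cost at least $4d\psi_v$. Initially the root is open and all other nodes are closed.

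Suppose first that a play follows a walk from the root. By induction, after instruction $v$ the open nodes are $v$ and its successors, and all other nodes are closed. Hence all tests are free. A match gives a winning play through $\Pi_{\rm in},\Pi_{i_r},\dots,\Pi_{i_1},\Pi_{\rm out}$. Without a match, the score along a walk is never positive.

Now assume there is no match, and take any play. By idempotence we may delete immediate repetitions. Let $v$ be the first instruction that does not continue a walk from the root. Then $v$ is closed.

Suppose $L$ programs other than $\Pi_{\rm in}$ were completed before this instruction. All data registers are then at most $2^{-L}$. Node $v$ has been opened at most $L+1$ times, and $\psi_v$ is halved at most once per opening. Hence $\psi_v\ge2^{-L-1}$, and the test costs at least $2d\,2^{-L}$.

All gains from this instruction onward come from zeroing data registers with weights at most $2$. Averaging preserves the sum of the data registers, so these gains total at most $2d\,2^{-L}$. The play does not win. ∎

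Let $\mathcal C$ be the set of nonnegative combinations of final states of plays. It is invariant under adding nonnegative multiples of $(\mathbf 1,0)$, and under all partial instructions
$$
(1-\vartheta)I+\vartheta\mathcal P_v,\qquad 0<\vartheta\le1. \tag{4.1}
$$
Without a match, $s\le0$ on $\mathcal C$. Conversely, the powers of (4.1) converge to $\mathcal P_v$, so partial instructions can win whenever full ones can. This is why the size of the relaxation will not matter.

### 4.2 A Sparse Least-Squares Problem with an Uncomputable Rate

Scaling $b$ and $\lambda$ together scales all iterates and changes neither the gap nor $\theta$. We may therefore take $\lambda=9$. Fix $\tau\ge8$ and a rational $\delta\in(0,0.1]$.

**Instruction rows.** Represent $\mathsf Z(i)$ by two rows $e_i^\top$, and $\mathsf M(i,j)$ by one row $(e_i-e_j)^\top$. Instruction $v$ becomes a matrix $B_v$ with at most eight rows. Let $w_v$ list the weights of the operations to which these rows belong. Then
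$$
\mathcal P_v(p,s)=\big(p-\tfrac12B_v^\top B_vp,\ s+\tfrac12w_v^\top B_vp\big). \tag{4.2}
$$
Stack the $B_v$ into $B$ and the $w_v$ into $w$. By Lemma 4.1, $B$ has full column rank. Fix a rational $\bar\eta_B$ with $B^\top\bar\eta_B=-\frac32\mathbf 1$ and an integer $Y\ge\max\{d^2,\|\bar\eta_B\|_1,10\}$. Put $\varepsilon=1/(80dY)$.

**Core system.** The unknowns are $p\in\mathbb R^d$ and five scalars $\pi_1,\pi_2,\pi_3,t,u$. The equations are
$$
\begin{aligned}
Bp-\varepsilon wt&=0,\\
\mathbf 1^\top p+\pi_1&=1, &&(R_1)\\
\pi_2+0.9t+0.9u&=1, &&(R_2)\\
\pi_3-0.1t&=1, &&(R_3)\\
\delta(u-t)&=0. &&(R_4)
\end{aligned}
$$
Row $R_1$ loads the registers. Row $R_2$ brings the dual variables of $t$ and $u$ up to the shrinkage threshold, so that a positive score can activate $t$. Row $R_4$ records this event in a slowly decaying mode, and $R_3$ switches $t$ off again.

**Completion.** We enlarge the core matrix in three steps.

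1. *Mirror columns.* Split each core column as $a^{(1)}+a^{(2)}+a^{(3)}+a^{(4)}$, with parts supported on $R_1$, on $R_2$, on $R_3$ and on the remaining rows. For each pair $i<j$ of nonzero parts, append the column $\frac12a^{(i)}-2a^{(j)}$. Each core column has at most three mirrors. Call the resulting matrix $A^\circ$. Fix an integer $\sigma$ with $\sigma^2\ge100\tau\|A^\circ\|_F^2$ for all inputs and all $\delta$.
2. *Ballast columns.* For each row $r$, append $(\sigma Y)^2$ copies of the column $e_r/Y$.
3. *Filler.* Take the direct sum with a sufficiently large matrix $\sigma I$, with zero right-hand side.

This defines $A$ and $b$.

Each $B_v$ and each of $R_1,\dots,R_4$ gets its own row block, completed to size $\tau$ by filler rows. Each core column together with its mirrors gets its own column block, and so does each ballast column. These blocks are completed by filler columns. The unused filler forms further blocks.

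The size of $A$, the vector $b$ and the partitions depend only on $\tau$. Moreover,
$$
\sigma^2I\preceq AA^\top\preceq1.01\,\sigma^2I. \tag{4.3}
$$
Throughout this subsection $\alpha^{(z)},\alpha^{(x)}\in(0,3\tau]$. This interval contains the range in Proposition 3.1(i), as well as $2.25/\beta_{\max}$. Every step length satisfies $h_{\mathcal I}\|A^\circ\|_F^2\le1$. In particular $(d+1)h_{\mathcal I}\le1$ and $2h_{\mathcal I}\le1$.

We first treat the auxiliary sequence.

**Lemma 4.2.** *The vector $z_k$ is supported on $R_1,R_2,R_3$. Its entries $\zeta_1,\zeta_2,\zeta_3$ there lie in $[0,1]$ and never increase, and*
$$
\mathbb E\|z_k\|^2\le3\big(1-\alpha^{(z)}\sigma^2/\|A\|_F^2\big)^k .
$$

*Proof.* In $A_{:,\mathcal J}A_{:,\mathcal J}^\top$, each mirror cancels the cross terms between two parts of its core column. The coordinate vector of $R_i$, $i\le3$, is therefore an eigenvector with eigenvalue $\|A_{R_i,\mathcal J}\|^2$. A step multiplies $\zeta_i$ by
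$$
1-\alpha^{(z)}\|A_{R_i,\mathcal J}\|^2/\|A_{:,\mathcal J}\|_F^2 .
$$
This factor lies in $[0,1]$, because every column block contains filler and $\|A_{R_i,\mathcal J}\|^2\le\sigma^2/(100\tau)$. Its mean is at most $1-\alpha^{(z)}\sigma^2/\|A\|_F^2$, and hence so is its second moment. ∎

For the primary sequence, write $x^*=A^\top\eta$. The multiplier $\eta$ starts at zero, and a step subtracts $h_{\mathcal I}$ times the block residual in (3.1) from $\eta_{\mathcal I}$. Its filler entries remain zero. Denote its other entries by $\eta_B,\eta_1,\dots,\eta_4$, and put $s=-w^\top\eta_B$. The core entries of $x^*$ are
$$
\begin{aligned}
p^*&=\eta_1\mathbf 1+B^\top\eta_B,& \pi_i^*&=\eta_i,\\
t^*&=0.9\eta_2-0.1\eta_3-\delta\eta_4+\varepsilon s,& u^*&=0.9\eta_2+\delta\eta_4 .
\end{aligned}\tag{4.4}
$$

A *history* is a finite sequence of drawn blocks. Every history has positive probability. We call a history *regular* if every step taken while $t\ne0$ uses $R_3$ or $R_4$, and at most one such step uses $R_4$.

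**Lemma 4.3.** *After a regular history:*

1. *$(p,s)\in\mathcal C$, $-\mathbf 1\le B^\top\eta_B\le0$ and $\|\eta_B\|_1\le d^2$.*
2. *$\eta_1,\eta_2,\eta_3\in[0,10]$ and $\eta_4\in[0,1]$.*
3. *$x$ vanishes outside the core, $0\le t\le0.1$ and $0\le u\le\delta\eta_4$. If $\eta_3\ge1$, then $t=0$.*

*Along such a history, $\eta_3$ never decreases, and each step satisfies $\eta_4^+\ge(1-h_{R_4}\delta^2)\eta_4$.*

*Proof.* We first deduce part 3 from parts 1 and 2. They give $|\varepsilon s|\le0.1$, so (4.4) yields
$$
-2\le t^*\le9.1-0.1\eta_3,\qquad 0\le u^*\le9+\delta\eta_4 .
$$
A mirror entry of $x^*$ has modulus at most $\frac12\cdot10+2\cdot1<9$. A ballast entry has modulus at most $1$. This proves part 3.

We prove parts 1 and 2 by induction. By part 3, the next residual is that of the core system with right-hand side $1-\zeta_i$ in $R_i$, $i\le3$. Write $h$ for the current step length.

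*Registers.* We include two further statements in the induction:

- $\mathbf 1^\top p+\pi_1\le1-\zeta_1$;
- either $\eta_1\le9$ and $\eta_B=0$, or $9\cdot\mathbf 1\le p^*\le\eta_1\mathbf 1$.

A step with $R_1$ raises $\eta_1$ and every entry of $p^*$ by $\Delta=h(1-\zeta_1-\mathbf 1^\top p-\pi_1)\ge0$. Thus $\pi_1$ and all entries of $p$ rise by a common amount in $[0,\Delta]$. Both statements persist, because $(d+1)h\le1$ and $\zeta_1$ never increases.

An instruction block is used only when $t=0$. If $\eta_1\le9$, it does nothing. Otherwise, by (4.2), it acts on $(p^*-9\cdot\mathbf 1,s)$ as (4.1) with $\vartheta=2h$. This keeps the registers nonnegative and increases neither their maximum nor their sum. So both statements persist again, and $(p,s)$ remains in $\mathcal C$. The two statements give $\pi_1\le1$, $\eta_1\in[0,10]$ and $-\mathbf 1\le B^\top\eta_B\le0$.

Since $\pi_1\le1$, the registers receive total mass at most $d$. The multipliers of the $\mathsf Z$-rows therefore move by at most $d$ in total. For the $\mathsf M$-rows, consider $\sum_{i<j}|p_i-p_j|$. Loading leaves this sum unchanged, and zeroing raises it by at most $d^2$ in total. A partial average that transfers an amount $a$ lowers it by at least $2a$ and moves its multiplier by $a$. Hence $\|\eta_B\|_1\le d+d^2/2\le d^2$.

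*Row $R_2$.* The update is $\eta_2^+=\eta_2+h(1-\zeta_2-S_9(\eta_2)-0.9t-0.9u)$. The map $a\mapsto a+h(1-S_9(a))$ is nondecreasing and fixes $10$, so $\eta_2^+\le10$. If $\eta_2\le9$, then $t=u=0$ and $\eta_2$ does not decrease. Otherwise it decreases by at most $2h$. Thus $\eta_2^+\ge0$.

*Row $R_3$.* The update is $\eta_3^+=\eta_3+h(1-\zeta_3-S_9(\eta_3)+0.1t)$. If $t>0$, then $\eta_3<1$ and $\eta_3\le\eta_3^+<2$. If $t=0$, the update preserves $S_9(\eta_3)\le1-\zeta_3$. So this inequality always holds, $\eta_3\le10$, and $\eta_3$ never decreases.

*Row $R_4$.* The update is $\eta_4^+=\eta_4+h\delta(t-u)\ge(1-h\delta^2)\eta_4$. By regularity, $\eta_4$ increases at most once, and by less than $1$. ∎

**Theorem 4.4.** *Let $\tau\ge8$ and let $\lambda>0$ be rational. There are $m$, $n$, $b\in\mathbb Q^m$, partitions of block size $\tau$ and a constant $C$ with the following property. From any input $(U_0,V_0)$ and rational $\delta\in(0,0.1]$, one can compute $A\in\mathbb Q^{m\times n}$ of full row rank and condition number at most $1.01$, such that $\hat x$ has three nonzero entries and $\theta\ge\delta^2/C$. For all $\alpha^{(z)},\alpha^{(x)}\in(0,3\tau]$:*

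*(a) If the input has no match, then $\operatorname{gap}\ge\min\{\alpha^{(z)},\alpha^{(x)}\}/C$.*

*(b) If the input has a match, then $\operatorname{gap}\le\alpha^{(x)}\delta^2$.*

*Proof.* The conditioning follows from (4.3). Below, $C_1,C_2,\dots$ depend only on $\tau$.

*The solution.* Let $\hat x$ have $\pi_1=\pi_2=\pi_3=1$ and all other entries zero. Then $A\hat x=b$. Extend $\bar\eta_B$ to a multiplier $\bar\eta$ by $\bar\eta_1=\bar\eta_2=\bar\eta_3=10$, $\bar\eta_4=-1$, and zero on the filler.

The entries of $A^\top\bar\eta$ equal $10$ on the support of $\hat x$, $8.5$ on the registers, and $9-\delta$ at $u$. All other entries have modulus at most $8.2$. Thus $S_9(A^\top\bar\eta)=\hat x$, and $\hat x$ solves (1.1).

*The error bound.* We use Robinson's argument with a strictly feasible point [13]. Take any $\eta$, and put $x=S_9(A^\top\eta)$ and $E=\|x-\hat x\|$. Obtain $\eta'$ by replacing $\eta_1,\eta_2,\eta_3$ with $10$. Since $|a-10|\le19|S_9(a)-1|$ for all real $a$, we have $\|\eta-\eta'\|\le19E$.

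Off the support of $\hat x$, the entries of $A^\top\eta'$ have modulus at most $9+\omega$, where $\omega=(1+19\|A\|)E$. By (4.3), $\|\eta'-\bar\eta\|\le C_1(1+\omega)$. The point
$$
\eta''=\frac{\delta\eta'+\omega\bar\eta}{\delta+\omega}
$$
satisfies $A^\top\eta''\in\partial f(\hat x)$ and $\|\eta''-\eta'\|\le C_1\omega/\delta$. Now (2.1) gives
$$
\tfrac12E^2\le D^{x^*}(x,\hat x)\le\langle\eta-\eta'',Ax-b\rangle\le C_2\delta^{-1}E\|Ax-b\|.
$$
Hence $\theta\ge\delta^2/(2C_2^2)$.

*(a)* Without a match, $s\le0$ on $\mathcal C$. By (4.4), Lemma 4.3 and induction, every history is regular and has $t=u=0$.

The remaining core coordinates therefore follow the primary update for the submatrix $A'$ formed by the columns of $p,\pi_1,\pi_2,\pi_3$, with the same step lengths and probabilities. This matrix depends on neither the input nor $\delta$. The multiplier $\bar\eta$ shows that its solution is the restriction of $\hat x$. Let $\theta'$ be its constant in Lemma 2.1.

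Since $h_{\mathcal I}\|A'\|^2\le1$, estimate (3.3) holds with $\kappa=1$ and with $\theta'$ in place of $\theta$. Together with Lemma 4.2, this gives
$$
\operatorname{gap}\ge\frac{\min\{\alpha^{(x)}\theta'/4,\ \alpha^{(z)}\sigma^2\}}{\|A\|_F^2},\qquad\text{where }\|A\|_F^2\le2m\sigma^2.
$$

*(b)* We specify one history. Its column blocks cycle through those of $\pi_1,\pi_2,\pi_3$, so that the $\zeta_i$ decrease geometrically. Its row blocks are chosen as follows.

1. Draw $R_1$ until $\eta_1>9$. Then $(p,s)$ is a positive multiple of $(\mathbf 1,0)$.
2. Follow a winning play, repeating each instruction often enough that the final score $s$ is positive. During this stage $\eta_2=0$, so $t=0$.
3. Draw $R_2$ until $t>0$. This must happen, since otherwise $\eta_2\to10$ and $t^*\to9+\varepsilon s>9$.
4. Draw $R_4$ once. Now $\eta_4>0$.
5. Draw $R_3$ until $\eta_3\ge1$.

This history is regular. By Lemma 4.3, $t=0$ from then on, so every continuation is regular too. Consequently, on an event of positive probability,
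$$
\eta_4\ge c_0(1-h_{R_4}\delta^2)^k
$$
at all later times $k$, for some $c_0>0$.

If $\eta_2\ge9$, then (4.4) gives $\delta\eta_4\le u+0.9(1-\pi_2)\le2\|x_k-\hat x\|$. If $\eta_2<9$, then $\|x_k-\hat x\|\ge1$, and again $\delta\eta_4\le2\|x_k-\hat x\|$. Therefore
$$
\operatorname{gap}\le1-(1-h_{R_4}\delta^2)^2\le2h_{R_4}\delta^2\le\alpha^{(x)}\delta^2. \qquad ∎
$$

**Corollary 4.5.** *Use the recommended relaxation parameters, or any fixed pair in $(0,3\tau]$. Let $\Phi$ be a computable rational-valued function of the instance such that $\Phi\le\operatorname{gap}$ on the family of Theorem 4.4. Then for every rational $\delta\in(0,0.1]$, the family contains an instance with*
$$
\operatorname{gap}\ge1/C'\qquad\text{and}\qquad\Phi\le3\tau\delta^2\le C'\operatorname{gap}_0 ,
$$
*where $C'$ is independent of $\delta$ and $\Phi$. In particular, no algorithm approximates the gap within any constant ratio.*

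*Proof.* An input with a match has $\Phi\le3\tau\delta^2$ by Theorem 4.4(b). If every input without a match had $\Phi>3\tau\delta^2$, evaluating $\Phi$ would decide the problem in Lemma 2.3. So some input without a match has $\Phi\le3\tau\delta^2$.

For this input, Theorem 4.4(a) bounds the gap from below, since the recommended parameters lie in $[1,\tau]$. The comparison with $\operatorname{gap}_0$ follows from (3.2), (4.3) and $\theta\ge\delta^2/C$.

Finally, an approximation within an integer ratio $K$, divided by $K$, would be a function $\Phi$ with $\operatorname{gap}/K^2\le\Phi\le\operatorname{gap}$. This is impossible for small $\delta$. ∎

**Remark 4.6.** On inputs with a match, (3.2) is sharp up to a constant. On inputs without one, it underestimates the gap by a factor of order $\delta^{-2}$, and no computable bound removes this loss on all of them. The proof also shows that it is undecidable whether a given zero entry of $\hat x$, namely $t$, becomes nonzero in some iterate with positive probability.

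### 4.3 A Sparse Least-Squares Problem with Large Relaxation Parameters

The experiments in [5] use $\alpha^{(z)}=\alpha^{(x)}=c/\beta_{\max}$ with $c=1$, $1.75$ and $2.25$. Proposition 3.1(i) guarantees convergence for the first two values. For the third, no exact computable criterion exists.

**Theorem 4.7.** *Let $\tau\ge8$, let $\lambda>0$ be rational, and fix $c\in(2,3]$. From any input $(U_0,V_0)$, one can compute a rational instance of fixed size and block size $\tau$, whose last row block is a single row, such that for $\alpha^{(z)}=\alpha^{(x)}=c/\beta_{\max}$:*

*(a) If the input has no match, then $\operatorname{gap}>0$.*

*(b) If the input has a match, then $\mathbb E\|x_k-\hat x\|^2\to\infty$.*

*Proof.* Again take $\lambda=9$, and fix a rational $H\ge108/(c-2)$. In the core system, remove $u$, introduce two unknowns $u_+,u_-$, and replace $R_4$ by three rows:
$$
\delta(u_+-u_--t)=0\quad(R_4),\qquad u_++u_-=2H\quad(R_5),\qquad u_+-u_-=0\quad(R_6).
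$$
Complete the matrix as before, with the following exceptions.

- The columns of $u_+$ and $u_-$ share a column block and have no mirrors.
- Rows $R_5$ and $R_6$ receive no ballast.
- Row $R_5$ gets a block completed by filler, and $R_6$ alone forms the last block. The filler size is chosen so that all other row blocks are full.

Then $\beta_{\max}=1$, so both relaxation parameters equal $c$. Put $\mu=(c^2/4-1)/(m\sigma^2)$, which does not depend on $\delta$. Fix a rational $\delta\in(0,\min\{0.1,\mu/8\}]$.

The cross terms between $R_5$ and the other rows cancel in the block of $u_\pm$. The proof of Lemma 4.2 therefore still applies. It gives one additional entry of $z_k$, on $R_5$, which also decays geometrically in mean square.

Let $\xi=u_+^*-u_-^*$, so that $u_\pm^*=\eta_5\pm\xi/2$. Until $t$ first becomes nonzero, we have $\xi=0$ and the rows $R_4,R_6$ have zero residual. Up to that time, the other original coordinates evolve exactly as in Lemma 4.3.

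*(a)* The solution has $\pi_i=1$, $u_\pm=H$, and zeros elsewhere. It is certified by $\bar\eta$ with $\bar\eta_4=\bar\eta_6=0$ and $\bar\eta_5=H+9$. Without a match, $t$ never becomes nonzero. The proof of Theorem 4.4(a) then applies, with the columns of $u_\pm$ added to $A'$ and with $R_4,R_6$ replaced by zero rows.

*(b)* A step with $R_6$ gives $\xi^+=\xi-c(u_+-u_-)$. Since $|u_+-u_--\xi|\le18$,
$$
|\xi^+|\ge(c-1)|\xi|-54\ge\tfrac c2|\xi|\qquad\text{whenever }|\xi|\ge H. \tag{4.5}
$$

Let $x'$ consist of all coordinates of $x$ except $u_\pm$, and put $V=\xi^2-\|x'\|^2$. We first derive a drift inequality for $V$ that holds after every history.

Steps with $R_5$ or $R_6$ leave $x'$ unchanged. Every other row block satisfies $h_{\mathcal I}\le3/(7\sigma^2)$ and $h_{\mathcal I}\|A_{\mathcal I,:}\|^2\le1$. Apply Lemma 2.2 to $x'$ with $\bar x=0$ and $\kappa=1$. The perturbation $\rho$ has norm at most $\delta|\xi|$ for $R_4$, and at most $1$ for the other blocks. Hence every step satisfies
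$$
\|x'^{+}\|^2\le\|x'\|^2+\delta\xi^2+1 .
$$

Only $R_4$ and $R_6$ change $\xi$. The residual of $R_4$ has modulus at most $\delta|\xi|+2\sigma\|x'\|$. So a step with $R_4$ changes $\xi$ by at most $\delta(|\xi|+\|x'\|)$, and
$$
(\xi^+)^2\ge(1-3\delta)\xi^2-\delta\|x'\|^2 .
$$
Row $R_6$ is drawn with probability at least $1/(m\sigma^2)$. In that case (4.5) gives $(\xi^+)^2\ge\frac{c^2}4(\xi^2-H^2)$. Combining these estimates, for a constant $C_3$,
$$
\mathbb E[V^+\mid\text{history}]\ge(1+\mu-4\delta)\xi^2-(1+\delta)\|x'\|^2-C_3\ge(1+\mu/2)V-C_3. \tag{4.6}
$$

It remains to reach $V>2C_3/\mu$ with positive probability. Add the block of $u_\pm$ to the cycle of column blocks, and draw $R_5$ until $\eta_5\ge9+H/2$. Then follow stages 1–4 in the proof of Theorem 4.4(b). This gives $\xi\ne0$.

Now draw $R_6$ repeatedly. While $|\xi|\le H$, both $u_\pm^*$ are at least $9$, so $\xi^+=(1-c)\xi$. Afterwards (4.5) applies. Thus $|\xi|$ grows without bound while $x'$ stays fixed, and $V>2C_3/\mu$ after finitely many steps.

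Conditionally on this history, (4.6) gives $\mathbb EV\to\infty$, and hence $\mathbb E\xi^2\to\infty$. Since $\sqrt2\,\|x_k\|\ge|\xi|-18$, the mean-square error tends to infinity. ∎

## 5 Conclusion

The convergence theory of rRABEBK for sparse least squares has two limits that are absent for minimum-norm problems. For block sizes at least eight, no computable bound tracks the mean-square contraction gap within a constant ratio, even with nearly orthogonal rows and arbitrarily small relaxation. The guaranteed range of relaxation extends up to twice the recommended value, and immediately above it mean-square convergence is undecidable.

The instances are large and specially constructed, and they rely on exact arithmetic. The theorems concern expectations, as do those of [5], and make no claim about typical runs or random matrices. We do not settle block sizes $1\le\tau\le7$, which include the single-row method of [15] and its consistent-system predecessor [8].
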